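# Learning to Track from Repeated Experiments: a Minimax Law in Terms of Lyapunov Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free optimal control methods such as DATA-DRIVEN PRONTO run their experiments under a tracking controller. This article determines, on the exponential scale and in the worst case, how fast that controller can itself be learned. We consider an unknown smooth system with bounded noise and a given unstable trajectory. Its linearization has growth exponents at most $\lambda_1\ge\lambda_2\ge\cdots$, is uniformly observable, and has controllable, nondegenerate leading modes. If the noise is small enough for all experiments to stay near the trajectory, we construct a learner whose tracking error after $k$ experiments grows at rate at most $(\lambda_1+\dots+\lambda_k)/k+\varepsilon$, and is polynomially bounded once this mean is negative. While the mean is positive, no learner improves on it for all systems with these exponents. The number of experiments needed is thus set by the Kaplan–Yorke dimension, whatever the numbers of states, inputs and sensors. If experiments are aborted on leaving a tube, and the noise is polynomially small relative to the tube, we determine for every $N$, within a factor $1\pm\varepsilon$, the longest horizon that can be completed at the $N$-th attempt in the worst case.

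## I. Introduction

When a task can be repeated, experiments can replace a model. Borghesi, Sforni and Notarstefano [1] apply this principle to Hauser's PRONTO [2]. For a system with $n$ states and $m$ inputs, their algorithm estimates a time-varying linearization from at least $n+m$ dithered closed-loop experiments and uses it to take a descent step.

The analysis in [1] takes the tracking controller as given, and assumes exactly repeatable experiments and well-conditioned data. In the numerical example of [1], the controller is computed from the data. Along an unstable trajectory, noise makes this circular: the data require a controller, and the controller requires data. We ask how many experiments it takes to break the circle. Two lines of work are relevant.

*Learning from repeated experiments.* Iterative learning control [3] refines an input from trial to trial. Nortmann and Mylvaganam [4] design feedback for linear time-varying systems from ensembles of trajectories whose data have rank $n+m$ at each time. Pfrommer et al. [5] alternate local identification, gain synthesis and descent, with polynomial sample complexity under stability assumptions. The last two methods use enough data to determine the whole linearization.

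*Learning to stabilize.* For time-invariant linear systems, Chen and Hazan [6] show that a transient exponential in $n$ can be unavoidable. Hu, Wierman and Qu [7] and Toso, Ye and Anderson [8] obtain bounds governed by the number of unstable modes, and Werner and Peherstorfer [9] obtain bounds governed by the minimal realization. These methods pool data over time, which is impossible along a trajectory that never revisits the same region.

### Article Contribution

Under the assumptions of Section II, we obtain three results.

1. If the noise is small enough that no experiment is aborted, the minimax growth rate of the tracking error after $k\ge1$ experiments is the mean of the $k$ largest exponents, as long as that mean is positive. Hence $\lfloor D\rfloor+1$ experiments suffice to learn a tracking controller, where $D$ is the Kaplan–Yorke dimension [10]. This many are needed in the worst case, unless a partial sum of the exponents vanishes.
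2. If experiments are aborted outside a tube and the noise is polynomially small, an explicit recursion gives the horizon that the $N$-th attempt can complete.
3. For finite-dimensional, uniformly controllable systems with measured state, $n+m$ further experiments then supply the Jacobian estimates used in [1], after an initial window and without perturbing the initial state.

The upper bounds in 1 and 2 allow a single input and a single noisy sensor. They also allow a measured infinite-dimensional state. The lower bounds apply to randomized learners that measure the state exactly, and use systems whose controllability window grows as $\varepsilon\to0$.

Several ingredients have precedents. Acting once per long block is the $\tau$-hop control of [7], and lowering the growth rate in stages resembles discount annealing [11]. Lemma 2 is a randomized range-finding argument [12]. Products of singular values govern Krylov methods [13] in a way similar to Lemma 3. The count of aborted experiments is analogous in form to the data-rate theorem [14].

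Section II states the problem, and Section III gives the algorithm and the main results. Section IV contains the analysis, Section V gives examples, and Section VI concludes. The lemmas are proved in the Appendix.

### Notation

The singular value $s_i(F)$ of an operator is its distance from the operators of rank less than $i$, and $F^\dagger$ is the pseudoinverse. We use the *volume identity*: for a matrix with $k$ columns, $s_1\cdots s_k$ equals the product of the distances of each column from the span of the preceding ones. The constant $C$ may change from line to line.

## II. Problem Setup and Preliminaries

### A. Repeated experiments

Consider the unknown system
$$x_{t+1}=f(x_t,u_t)+w_t,\qquad y_t=h(x_t)+w_t',\tag{1}$$
on the horizon $0\le t\le T$. The state lies in a real Hilbert space of dimension $n\le\infty$, the input in $\mathbb R^m$, and the output in a real Hilbert space. The maps $f,h$ may also depend on $t$.

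The inputs and outputs of one noiseless trajectory $(\bar x_t,\bar u_t,\bar y_t)$ are given. From now on, $x_t,u_t,y_t$ denote **deviations** from it. Fix a noise level $\sigma>0$ and a tube radius $r$, and put $\Lambda=\log(r/\sigma)$.

**Definition 1 (Experiments and learners).** An experiment is a run of (1) from time $0$ with $\|x_0\|,\|w_t\|,\|w'_t\|\le\sigma$. It is *aborted* as soon as $\|x_t\|>r$, and *completed* if it reaches time $T$ without being aborted. A learner chooses inputs with $\|u_t\|\le r$ from all past measurements and its own randomness, and may stop an experiment early. The noise may depend on the past, but not on the learner's future random draws.

**Assumption 1 (Smoothness).** For deviations $\|x\|,\|u\|\le r$, the maps $f,h$ are $C^2$, with first derivatives bounded by $\beta\ge1$ and second derivatives bounded by $\beta/r$.

### B. Growth exponents

Let $A_t,B_t,H_t$ be the Jacobians of $f$ and $h$ along the trajectory, and let $\Phi(t,s)=A_{t-1}\cdots A_s$.

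**Assumption 2 (Exponents).** There are $\kappa\ge1$ and reals $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_1>0$, such that
$$s_i(\Phi(t,s))\le\kappa e^{\lambda_i(t-s)}\quad\text{for all } i \text{ and } 0\le s\le t\le T.$$

Define
$$g_0=\lambda_1,\qquad g_k=\frac{\lambda_1+\dots+\lambda_k}{k},\qquad d=\min\{k:g_k<0\}.\tag{2}$$
If $n<\infty$ and $g_n\ge0$, put $d=n+1$. We assume $d<\infty$. Then $d=\lfloor D\rfloor+1$, where $D$ is the Kaplan–Yorke dimension of $\lambda$.

For an integer $\nu\ge1$, the reachability and observability operators are
$$R_s=[\Phi(s,s-\nu+1)B_{s-\nu},\dots,B_{s-1}],\qquad O_sx=\big(H_{s+i}\Phi(s+i,s)x\big)_{i=0}^{\nu}.$$

**Assumption 3 (Nondegeneracy).** For $i\le\min(d,n)$, all $x$, and all $s\le t$ for which the expressions are defined,
$$\|O_sx\|\ge\frac{\|x\|}{\kappa},\qquad s_i(\Phi(t,s)R_s)\ge\frac{s_i(\Phi(t,s))}{\kappa},\qquad s_i(\Phi(t,s))\ge\frac{\beta^{-(t-s)}}{\kappa}.$$

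Let $\mathcal S(\lambda,\beta,\kappa,\nu)$ be the class of systems satisfying Assumptions 1–3. The learner knows these parameters, as well as $T,r,\sigma$. For a failure probability $p\in(0,1)$, put
$$K=3\kappa T/p .$$

*Remark 1.* For $n<\infty$, Assumption 3 follows from uniform observability, uniform controllability and $\|A_t^{-1}\|\le\beta$. If the sequence $A_t$ is Lyapunov regular [15], Assumption 2 holds with its Lyapunov exponents and $\kappa=e^{o(T)}$. The constant $\kappa$ enters our upper bounds only through $K$.

Finally, set $\ell_j=0$ for $j\le0$ and define
$$\sum_{k=0}^{d-1}g_k\ell_{j-k}=1\quad(j\ge1),\qquad\Theta_N=\sum_{j\le N}\ell_j,\qquad S=\sum_{k=0}^{d-1}g_k.\tag{3}$$
Subtracting consecutive equations shows that, for $j\ge2$, $\ell_j$ is a convex combination of $\ell_{j-1},\dots,\ell_{j-d}$. Summing the equations gives $\sum_kg_k\Theta_{N-k}=N$. Hence
$$0\le\ell_j\le1/\lambda_1,\qquad N/S\le\Theta_N\le(N+d-1)/S.\tag{4}$$

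## III. Learning the Tracking Controller

### A. The algorithm

If $d=n+1$, the learner appends a simulated and exactly measured scalar state, $x'_{t+1}=e^{\lambda_{n+1}}x'_t+u'_t$, with $\lambda_{n+1}=-1-\sum_{i\le n}|\lambda_i|$. This preserves $d$ and, after enlarging $\beta$, Assumptions 1–3. In the upper bounds we may therefore assume $d\le n$ and $g_d<0$.

The algorithm operates on a segment of the horizon starting at a time $t_0$. The passages of successive experiments through the segment are called *visits*.

Fix $\varepsilon\in(0,1]$. The analysis chooses, in this order, a large constant $q$, an integer $Q\ge\max\{q(d+1)/\varepsilon,\,2\nu+1,\,d\}$, and a large constant $Q'$. Put
$$\tau=Q\lceil\log K\rceil,\qquad\delta=e^{-q\tau/Q},\qquad\gamma_k=e^{\tau g_k},\qquad G_k=\gamma_k\delta^{-(d+1-k)}.$$
Then $\delta\le K^{-q}$ and $G_k\le e^{\tau(g_k+\varepsilon)}$.

**Blocks.** Divide the segment into blocks $b=0,\dots,L-1$, starting at $t_b=t_0+b\tau$, and a remainder shorter than $\tau$. Inputs vanish except in the first $\nu$ steps of a block, where they form a vector $\mu_b\in\mathbb R^{m\nu}$. Put
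$$\xi_b=(y_{t_b-\nu},\dots,y_{t_b}),\qquad z_b=(\mu_b,\xi_b),\qquad\Pi(\mu,\xi)=\xi .$$

**Data.** Visit $j$ uses the first $k=\min(j-1,d)$ visits, which are marked by superscripts:
$$U_b=[\mu_b^1\cdots\mu_b^k],\qquad X_b=[\xi_b^1\cdots\xi_b^k],\qquad Z_b=[z_b^1\cdots z_b^k].$$
Let $v_{1,b},v_{2,b},\dots$ be the Gram–Schmidt vectors of $\xi^1_b,\xi^2_b,\dots$, and let $v_{0,b}=0$. Write $V_b^i=\operatorname{span}(v_{1,b},\dots,v_{i,b})$.

**Amplitude.** Visit $j$ is given a bound $a_j\ge\sigma$ on $\|x_{t_0}\|$. Set
$$\alpha_b=e^{Q'\tau}\max\{a_jG_k^b,\sigma\},\qquad b_0=2Qk+1,\qquad b_1=L-1-2Qk.$$
Only blocks $b_0,\dots,b_1$ receive inputs, and none does if $L<8Qd$. The dither amplitude is $\hat\alpha_b=\alpha_b$ if $k<d$ and $b_0+Q\le b\le b_1$. Otherwise $\hat\alpha_b=0$.

---

**Algorithm 1 (one visit).**

**Initialization.** Compute the feedforward coefficients $\bar c_b=\sum_{b'>b}\hat\alpha_{b'}X_{b'}^\dagger v_{k,b'}\in\mathbb R^k$, and set $c_{b_0-1}=\bar c_{b_0-1}$.

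For $b=b_0,\dots,b_1$:

**Step 1 (innovation).** Measure $\xi_b$ and put $\iota_b=\xi_b-X_bc_{b-1}$.

**Step 2 (plan).** Choose $c_{b,0},\dots,c_{b,d-1}\in\mathbb R^k$, with $c_{b,d}=0$, to minimize $\sum_{i=0}^d\gamma_k^{-2i}\|\varrho_{b,i}\|^2$, where
$$\varrho_{b,0}=\iota_b-X_bc_{b,0},\qquad\varrho_{b,i}=X_{b+i}(c_{b,i-1}-c_{b,i}).\tag{5}$$

**Step 3 (input).** Put $c_b=\bar c_b+\sum_ic_{b-i,i}$, summing over the plans made so far. Draw $\omega_b$ uniformly from the unit ball of $\mathbb R^{m\nu}$, and apply
$$\mu_b=U_bc_b+\hat\alpha_b\omega_b .$$

---

By construction,
$$\xi_b-X_bc_b=\hat\alpha_bv_{k,b}+\varrho_b,\qquad\varrho_b:=\sum_i\varrho_{b-i,i}.\tag{6}$$
For $k=d$ there is neither dither nor feedforward, and the algorithm is a fixed linear time-varying output feedback.

Informally, an input that cancels the fastest mode also excites slower ones. With $k$ recorded visits, the learner can follow this effect through $k$ blocks, with gains $e^{\tau\lambda_1},\dots,e^{\tau\lambda_k}$, before it leaves the span of the data. This is why their geometric mean appears.

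### B. Main results

In parts i) below, $C$ depends only on $\lambda,m,\beta,\nu,\varepsilon$.

**Theorem 1 (Learning curve).** Let $\varepsilon\in(0,1)$.

i) Suppose $\Lambda\ge(\lambda_1+\varepsilon)T+C\log K$. There is a learner such that, for every system in $\mathcal S(\lambda,\beta,\kappa,\nu)$, with probability at least $1-p$, all experiments are completed and experiment $k+1$ satisfies, for all $t$,
$$\|x_t\|+\|u_t\|\le\begin{cases}K^C\sigma\,e^{(g_k+\varepsilon)t},&k<d,\\ K^C\sigma,&k\ge d.\end{cases}$$

ii) There are $\beta,\kappa,\nu,C$, depending only on $\lambda,m,\varepsilon$, with the following property. Let $T\ge C\log K$ and $k<d$. For every learner there are a system in $\mathcal S(\lambda,\beta,\kappa,\nu)$ and a noise law such that, with probability at least $1-p$, experiment $k+1$ either is not completed or has
$$\max_t\|x_t\|>\sigma e^{(g_k-\varepsilon)T}.$$
The system has a smooth time-invariant $f$, and its state is measured exactly.

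For linear time-varying systems without a tube, $r$ is arbitrary, so the condition on $\Lambda$ in i) is no restriction. In general it requires exponentially small noise. The next result requires only $\sigma/r\le K^{-C}$.

**Theorem 2 (Aborted experiments).** Let $\varepsilon\in(0,1)$, $N\ge1$ and $\Lambda\ge C\log K$.

i) If $T\le(1-\varepsilon)\Theta_N\Lambda$, there is a learner such that, for every system in $\mathcal S(\lambda,\beta,\kappa,\nu)$, the following holds with probability at least $1-p$. Experiment $N$ is completed. After experiment $N+d-1$, the learner has a linear time-varying output feedback that guarantees $\|x_t\|+\|u_t\|\le K^C\sigma'$ for all noise of any level $\sigma'\in[\sigma,K^{-C}r]$.

ii) There are $\beta,\kappa,\nu,C$, depending only on $\lambda,m,\varepsilon$, with the following property. If $T\ge(1+\varepsilon)\Theta_N\Lambda$, then for every learner there are a system and a noise law as in Theorem 1 ii) for which, with probability at least $1-p$, none of the first $N$ experiments is completed.

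By (4), the minimax number of attempts is therefore
$$\big(1+O(\varepsilon)\big)\,\frac{S\,T}{\log(r/\sigma)}+O(d).$$
Let $\mathsf h=\sum_i\max(\lambda_i,0)$ be the quantity that appears in the data-rate theorem. Since $\lambda_k\le g_k\le\mathsf h/k$, we have $\lambda_1+\mathsf h\le S\le\lambda_1+\mathsf h(1+\log d)$.

**Corollary 1 (Data for DATA-DRIVEN PRONTO).** In Theorem 2 i), suppose also that $n<\infty$, $h$ is the identity and $s_n(R_t)\ge1/\kappa$. Run $n+m$ further experiments under the learned feedback, with independent input dithers uniform on the ball of radius $\sqrt{\sigma r}$. For a larger $C$, with probability at least $1-2p$, none of them is aborted and the least-squares estimates satisfy
$$\big\|[\hat A_t\ \hat B_t]-[A_t\ B_t]\big\|\le K^C\sqrt{\sigma/r},\qquad\nu\le t<T.$$

*Remark 2 (Scope).* The theorems give the best bounds that depend on the exponents alone. A particular system, or a class with prescribed $\beta,\kappa,\nu$, may be easier. The constants $C$ are large and have not been optimized.

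## IV. Algorithm Analysis

We first analyze one segment, then construct hard systems, and finally combine the two.

### A. Learning on one segment

Write $a\lesssim a'$ for $a\le K^Ca'$, and $a\preceq a'$ for $a\le e^{C\tau}a'$. Here $C$ depends only on $\lambda,m,\beta,\nu$, and **not** on $q,Q,Q'$. Finitely many such constants occur, and $q$ is taken large compared with all of them.

Put $E_i=e^{\tau\lambda_i}$ and
$$P_b=O_{t_{b+1}-\nu}\Phi(t_{b+1}-\nu,t_b+\nu),\qquad W_b(\mu,\xi)=R_{t_b+\nu}\mu+\Phi(t_b+\nu,t_b-\nu)O_{t_b-\nu}^\dagger\xi .$$

**Lemma 1 (Block dynamics).** We have $\|W_b\|\lesssim1$ and, for $i\le d$,
$$1\preceq s_i(P_b)\lesssim E_i,\qquad s_i(P_b)\lesssim s_i(P_bR_{t_b+\nu}).\tag{7}$$
Suppose $e^{q\tau}\sigma\le\alpha\le e^{-q\tau}r$ and $\|z_b\|+\|x_{t_b-\nu}\|\preceq\alpha$. Then the states and inputs in block $b$ have norm $\preceq\alpha$, and
$$\|\xi_{b+1}-P_bW_bz_b\|+\|O^\dagger_{t_{b+1}-\nu}\xi_{b+1}-x_{t_{b+1}-\nu}\|\preceq e^{-q\tau}\alpha.\tag{8}$$

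For $1\le j\le d$, let $J_j$ consist of the dithered blocks of visit $j$ except the first one. These sets decrease with $j$. For $k\ge1$, the set $J_k$ contains the blocks $b_0-1,\dots,b_1+d$ of visit $k+1$.

**Definition 2.** Visit $j\le d$ is *informative* if the following hold for every $b\in J_j$.

- **(I1)** $\|z_b^j\|\preceq\alpha_b^j$ and $\|\xi^j_{b+1}-P_bW_bz_b^j\|\preceq e^{-q\tau}\alpha_b^j$.
- **(I2)** For some $\eta\in[\alpha_b^j/2,2\alpha_b^j]$ there is $p_{j,b}\in z_b^j/\eta+\operatorname{span}(z_b^1,\dots,z_b^{j-1})$ with $\|p_{j,b}\|\lesssim1$ and
$$\Pi p_{j,b}=v_{j-1,b}+\theta_{j,b}v_{j,b},\qquad0\le\theta_{j,b}\lesssim E_j/G_{j-1}.$$
- **(I3)** $\operatorname{dist}(\xi^j_{b'+1},V^{j-1}_{b'+1})\gtrsim s_j(P_{b'})\alpha^j_{b'}$ for $b'\in\{b-1,b\}$.

Since $\lambda_j\le g_{j-1}$, condition (I2) implies $\theta_{j,b}\lesssim\delta$.

Given $k$ informative visits, we measure innovations in the norm
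$$|\xi|_b=\max_{1\le i\le\min(k+1,d)}\frac{\operatorname{dist}(\xi,V_b^{i-1})}{s_i(P_{b-1})}.$$
By (7), $|\xi|_b\preceq\|\xi\|\preceq|\xi|_b$. In the next two lemmas, visits $1,\dots,k$ are informative, and conditions involving $J_k$ are void if $k=0$.

**Lemma 2 (The data capture the leading directions).** Let $b\in J_k$. For $c=(c^1,\dots,c^k)$,
$$\sum_j|c^j|\alpha_b^j\preceq\|X_bc\|.\tag{9}$$
The map $M_b:Z_bc\mapsto X_{b+1}c$ satisfies $\|M_b\zeta-P_bW_b\zeta\|\preceq e^{-q\tau}\|\zeta\|$. Moreover, $|P_bx|_{b+1}\lesssim\|x\|$ for all $x$.

**Lemma 3 (Cost of a plan).** If $b-1,\dots,b+d\in J_k$, the plan of Step 2 satisfies, for $0\le i\le d$,
$$\|\varrho_{b,i}\|\lesssim\gamma_k^{i+1}|\iota_b|_b,\qquad\|Z_{b+i}c_{b,i}\|\preceq|\iota_b|_b.$$

**Lemma 4 (One segment).** There is $\Omega=K^C$, where $C$ now also depends on $\varepsilon$, with the following property. Put
$$\mathcal B_j(t)=\Omega\max\{a_je^{(g_k+\varepsilon)(t-t_0)},\sigma\},\qquad k=\min(j-1,d).$$
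Suppose that each visit $j$ enters with $\|x_{t_0}\|\le a_j$, and that $\mathcal B_j\le r$ on the segment. Then, outside an event of probability at most $pL/T$, every visit satisfies $\|x_t\|+\|u_t\|\le\mathcal B_j(t)$.

This event is determined by the first $d$ visits. In any later visit, $\sigma$ may be replaced by a larger noise level, under the same conditions.

### B. A family of hard systems

Assume $n<\infty$. If $n=\infty$, use the first $d$ coordinates and let the dynamics annihilate the others.

Divide time into periods of length $\tau_0>n$. At the $i$-th step of a period, for $1\le i\le n$, let
$$[A_t\ B_t]=[I\ \ e_ie_1^\top]+\Gamma_t .$$
We call these steps *active*. The matrices $\Gamma_t$ are independent, with independent centered Gaussian entries. Their common variance depends only on $n,m$, and is so small that $\|\Gamma_t\|\le1/(8n^2)$ with probability at least $1/2$. Each $\Gamma_t$ is conditioned on that event.

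At the other steps, which we call *passive*, let
$$B_t=0,\qquad A_t=\big(\tfrac12\operatorname{diag}(e^{\tau_0\lambda_i})\big)^{1/(\tau_0-n)}.$$
The state is measured exactly.

**Lemma 5 (Admissibility).** For every large $\tau_0$ there are $\beta,\kappa,\nu$, independent of $T,r$ and the $\Gamma_t$, such that these linear systems are the deviation dynamics, inside the tube, of smooth time-invariant systems in $\mathcal S(\lambda,\beta,\kappa,\nu)$.

**Lemma 6 (Unavoidable growth).** Suppose each experiment $i<j$ is stopped no later than a deterministic time $T_i\in\tau_0\mathbb N\cup\{\infty\}$, and has independently drawn noise. Put $k_t=\#\{i<j:T_i>t\}$.

Let $s<s'\le T$ be multiples of $\tau_0$ with $k_s<d$, and let $l=(s'-s)/\tau_0$. Let the only noise in experiment $j$ be an independent vector, uniform on the ball of radius $\sigma$, added to $x_s$. There is $C_0=C_0(n,m)$ such that, if
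$$\sum_{t=s}^{s'-1}g_{k_t}\ge\log(\rho/\sigma)+C_0l,\tag{10}$$
then experiment $j$ reaches $s'$ with $\|x_{s'}\|\le\rho$ with probability at most $2^{-l}$.

### C. Proof of Theorems 1 and 2

**I) Theorem 1.** For i), apply Lemma 4 to the segment $[0,T]$, with $a_j=\sigma$ and tolerance $\min(\varepsilon,|g_d|/2)$.

For ii), take $\tau_0\ge2C_0/\varepsilon$ large enough for Lemma 5. Apply Lemma 6 with
$$j=k+1,\qquad T_i=\infty,\qquad s=0,\qquad l=\lfloor T/\tau_0\rfloor,\qquad\rho=\sigma e^{(g_k-\varepsilon)T}.$$
For $T\ge C\log K$, condition (10) holds and $2^{-l}\le p$. Averaging over the $\Gamma_t$ yields a fixed system.

**II) Theorem 2 i).** Use Lemma 4 with tolerance $\varepsilon_0=\min\{1,|g_d|/2,\varepsilon\lambda_1/(4d)\}$, and put $L_*=\lceil2\log\Omega/|g_d|\rceil$. Let $L_j=\lfloor(1-\varepsilon/2)\Lambda\ell_j\rfloor$ if this is at least $L_*$, and $L_j=0$ otherwise. Since $N\le S\Theta_N$ and $\Lambda\ge C\log K$,
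$$\sum_{j\le N}L_j\ge(1-\varepsilon/2)\Lambda\Theta_N-NL_*\ge T.$$
Cover the horizon by consecutive segments of lengths $L_1,\dots,L_N$, truncating at $T$ and skipping empty ones. Experiment $j$ traverses segments $1,\dots,\min(j,N)$. It is thus visit $j-i+1$ of segment $i$.

If $i\le j-d$, Lemma 4 turns the entry bound $\Omega\sigma$ into the bound $\Omega^2\sigma$ on segment $i$. Unless the segment was truncated, the exit bound is again $\Omega\sigma$, because $\Omega e^{-|g_d|L_*/2}\le1$.

At most $d$ segments follow these. Using each exit bound as the next entry bound, and applying (3) and (4), all resulting bounds are at most
$$\Omega^{d+1}\sigma\exp\Big(\sum_{k<d}(g_k+\varepsilon_0)L_{j-k}\Big)\le\Omega^{d+1}\sigma e^{(1-\varepsilon/4)\Lambda}\le r.$$
So Lemma 4 applies throughout, with total failure probability at most $p$, and experiment $N$ is completed.

After experiment $N+d-1$, every segment has had $d$ visits. The argument for $i\le j-d$ then applies to all segments, with $\sigma'$ in place of $\sigma$.

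**III) Theorem 2 ii).** Let
$$L_j=\tau_0\lceil(1+\varepsilon/2)\Lambda\ell_j/\tau_0\rceil,\qquad T_j=\sum_{i\le j}L_i.$$
For large $\Lambda$, (4) gives $T_N\le T$. Modify the learner so that it stops experiment $j$ at $T_j$. This changes nothing until some experiment $j$ reaches $T_j$ without being aborted.

Apply Lemma 6 to experiment $j$, with $s=T_{j-d}$, $s'=T_j$ and $\rho=r$. On $[T_{j-k-1},T_{j-k})$ we have $k_t=k$, so (3) and (4) give
$$\sum_tg_{k_t}\ge(1+\varepsilon/2)\Lambda,\qquad\frac{\Lambda}{\lambda_1\tau_0}\le l\le d\Big(\frac{2\Lambda}{\lambda_1\tau_0}+1\Big).$$
Thus (10) holds if $\tau_0\ge8C_0d/(\varepsilon\lambda_1)$ and $\Lambda\ge4C_0d/\varepsilon$.

The probability that some experiment $j\le N$ reaches $T_j$ without being aborted is at most $N2^{-\Lambda/(\lambda_1\tau_0)}$. This is at most $p$, since $N\le ST/\Lambda$ and $\Lambda\ge C\log K$. Averaging again yields a fixed system. ∎

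## V. Examples

The values below are computed from (2) and (3).

*One unstable mode.* Let $n\ge8$, $\lambda_1=1$, and $\lambda_i=-0.15$ for $i\ge2$.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $g_k$ | 1 | 1 | 0.425 | 0.233 | 0.138 | 0.080 | 0.042 | 0.014 | $<0$ |

In the sense of Theorem 1, eight experiments are necessary and sufficient for every such $n$, although only one mode is unstable. In a tube, the first five attempts reach about $1,\ 1,\ 1.58,\ 1.77,\ 2.19$ times $\Lambda$. Here $S\approx2.93$, whereas $\mathsf h=1$.

*A parabolic spectrum.* Let $n=\infty$ and $\lambda_i=10-i^2$. Then $g_4=2.5$ and $g_5=-1$. Under the hypotheses of Theorem 1 i), five experiments suffice, although a rank-$(n+m)$ condition on the data can never be met.

## VI. Conclusions

For controllable leading modes, an observable state and small noise, the partial means of the growth exponents determine the worst-case cost of learning a tracking controller. They give both the error growth after each experiment and the progress of each attempt in a tube. The resulting controller and data address what [1] assumes at the outset. We have not analyzed the subsequent optimization iterations, and the exact law for a prescribed short controllability window remains open.

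## VII. Appendix

### A. Proof of Lemma 1

The operators $O_s,O_s^\dagger,R_s$ have norm $\lesssim1$. Hence $\|W_b\|\lesssim1$, and multiplication by $O_s$ changes singular values by a factor of at most $K^C$. Assumptions 2 and 3 now give (7).

Since $f$ is Lipschitz in the tube, all states and inputs between $t_b-\nu$ and $t_{b+1}$ have norm $\preceq\alpha$. They therefore stay in the tube. Each noise term and Taylor remainder is $\preceq\sigma+\alpha^2/r\le2e^{-q\tau}\alpha$. Up to errors $\preceq e^{-q\tau}\alpha$, we thus have
$$\xi_b=O_{t_b-\nu}x_{t_b-\nu},\qquad\xi_{b+1}=O_{t_{b+1}-\nu}x_{t_{b+1}-\nu},$$
$$x_{t_{b+1}-\nu}=\Phi(t_{b+1}-\nu,t_b+\nu)\big(R_{t_b+\nu}\mu_b+\Phi(t_b+\nu,t_b-\nu)x_{t_b-\nu}\big).$$
These relations give (8). ∎

### B. Proof of Lemma 2

By (I1), (I3) and (7), the vectors $\xi_b^j/\alpha_b^j$ have norms $\preceq1$ and successive distances $\succeq1$. By the volume identity, their smallest singular value is $\succeq1$. This proves (9), and (I1) then gives the bound on $M_b$.

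Write $s_i=s_i(P_b)$. Let $\|x\|=1$ and $0\le j\le\min(k,d-1)$. The matrix
$$[M_bp_{1,b},\dots,M_bp_{j,b},P_bx]$$
equals $P_b$ times a matrix of norm $\lesssim1$, plus an error of norm at most $s_d$. Its $i$-th singular value is therefore $\lesssim s_i$ for $i\le j+1$.

By (I2) and (I3), its first $j$ columns span $V_{b+1}^j$ and have successive distances $\gtrsim s_1,\dots,s_j$. The volume identity gives $\operatorname{dist}(P_bx,V_{b+1}^j)\lesssim s_{j+1}$. ∎

### C. Proof of Lemma 3

For $k=0$, the only residual is $\iota_b$, and $\|\iota_b\|\lesssim E_1|\iota_b|_b$. Let $k\ge1$ and $\gamma=\gamma_k$.

Let $\|\xi\|_{b,l}$ be the square root of the optimal value in Step 2 for the innovation $\xi$, under the restriction $c_{b,i}=0$ for $i\ge l$. This is a seminorm, it is nonincreasing in $l$, and $\|\xi\|_{b,0}=\|\xi\|$.

If $\zeta=Z_bc$, take $c_{b,0}=c$ and continue with a plan for $M_b\zeta$. This gives
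$$\|\Pi\zeta\|_{b,l+1}\le\gamma^{-1}\|M_b\zeta\|_{b+1,l}.\tag{11}$$

**I) A triangular family of cheap vectors.** Put $\pi_i=\prod_{l=i+1}^k(E_l/\gamma)$. We claim that, for $i=k,\dots,1$ and $b\le b'<b+i$, there is $\varphi_{i,b'}\in v_{i,b'}+V_{b'}^{i-1}$ with
$$\|\varphi_{i,b'}\|\lesssim1,\qquad\|\varphi_{i,b'}\|_{b',k-i}\lesssim\pi_i.\tag{12}$$
For $i=k$, take $v_{k,b'}$. Suppose the claim holds for some $i\ge2$, and fix $b'<b+i-1$. We omit the index $b'$ and write $s_l=s_l(P_{b'})$.

In the bases $(p_l)$ and $(v_{l,b'+1})$, the matrix of $M$ is upper triangular. By Lemma 2, the entries of row $l$ are $\lesssim s_l$ in modulus. By (I3), its diagonal entry is $\gtrsim s_l$. The matrix therefore equals $\operatorname{diag}(s_l)F$, with $F$ triangular and $\|F^{\pm1}\|\lesssim1$. As $s_i\le s_l$ for $l\le i$,
$$\zeta:=s_iF_{ii}M^{-1}\varphi_{i,b'+1}=p_i+\sum_{l<i}\phi_lp_l,\qquad|\phi_l|\lesssim1.$$
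By (11), $\|\Pi\zeta\|_{b',k-i+1}\lesssim E_i\pi_i/\gamma=\pi_{i-1}$. By (I2),
$$\Pi\zeta\in\theta_iv_i+(1+\phi_{i-1}\theta_{i-1})v_{i-1}+V^{i-2}.$$
Hence $\Pi\zeta-\theta_i\varphi_i\in V^{i-1}$. Its coefficient on $v_{i-1}$ lies in $[1/2,3/2]$, because $\theta_{i-1},\theta_i\lesssim\delta$. The subtracted vector has cost $\lesssim\theta_i\pi_i\lesssim\pi_{i-1}$, because $G_{i-1}\ge\gamma$. Dividing by that coefficient proves (12) for $i-1$.

**II) Conclusion.** The geometric mean of $E_i,\dots,E_k$ is at most $\gamma$, so $\pi_i\le\gamma/E_i$. Each $v_{i,b}$ is a combination of $\varphi_{1,b},\dots,\varphi_{i,b}$ with coefficients $\lesssim1$ in modulus. Therefore
$$\|v_{i,b}\|_{b,d}\lesssim\gamma/E_i .$$
The coefficient of $\iota_b$ on $v_{i,b}$ is $\lesssim E_i|\iota_b|_b$ in modulus. Its component orthogonal to $V_b^k$ has norm $\lesssim E_k|\iota_b|_b\le\gamma|\iota_b|_b$. Thus $\|\iota_b\|_{b,d}\lesssim\gamma|\iota_b|_b$, which is the first assertion.

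The second follows by solving (5) successively for $c_{b,0},c_{b,1},\dots$, using (9) and (I1). ∎

### D. Proof of Lemma 4

With zero input, $\|x_{t+1}\|\le\beta\|x_t\|+\sigma$. So $O(Qd)$ uncontrolled blocks cost a factor $e^{O(Qd\tau)}$, which is a power of $K$. This settles the case $L<8Qd$ and the uncontrolled ends of a visit.

Choose $Q'\ge q$ so large that $\|\xi_{b_0}\|+\|x_{t_{b_0}-\nu}\|\le e^{-q\tau}\alpha_{b_0}$. Then choose $\Omega$ so large that $\mathcal B_j\le r$ implies $\alpha_b\le e^{-q\tau}r$.

It remains to show that the signals in controlled block $b$ are $\preceq\alpha_b$. We argue by induction on the visits, assuming that visits $1,\dots,k$ are informative.

**I) Feedforward.** It vanishes for $k=d$. For $k<d$, the amplitudes are geometric sequences, and $G_k/G_{i-1}\le\delta$ for $i\le k$. By (9) and (I1),
$$\|Z_b\bar c_b\|\preceq\alpha_b\sum_{b'>b,\ b'\ge b_0+Q}\delta^{b'-b}.$$
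This is $\preceq\alpha_b$ in general, and $\preceq e^{-q\tau}\alpha_{b_0}$ at $b=b_0$. Since $\bar c_{b_0-1}=\bar c_{b_0}$, we obtain $|\iota_{b_0}|_{b_0}\le\alpha_{b_0-1}$.

**II) Closed loop.** We show by induction on $b$ that, for a constant $C_1$,
$$|\iota_b|_b\le K^{C_1}\alpha_{b-1},\qquad\|O^\dagger_{t_b-\nu}\xi_b-x_{t_b-\nu}\|\le\alpha_b.\tag{13}$$
Both bounds hold at $b_0$. Suppose they hold up to $b$. Since $\alpha_{b-1}\le\alpha_b/G_k$ and $\gamma_k/G_k\le\delta$, Lemma 3 gives
$$\|\varrho_b\|\lesssim\alpha_b\sum_{i\ge0}\delta^{i+1}.$$
Hence $\|\varrho_b\|\le\alpha_b/4$. Lemma 3 and Step I also give $\|Z_bc_b\|\preceq\alpha_b$. By (6),
$$z_b-Z_bc_b=(\hat\alpha_b\omega_b,\ \hat\alpha_bv_{k,b}+\varrho_b),\tag{14}$$
which has norm at most $3\alpha_b$.

Lemma 1 therefore applies. It bounds the signals in block $b$ and gives the second part of (13) at $b+1$. By (8) and Lemma 2, $\iota_{b+1}$ differs from $P_bW_b(z_b-Z_bc_b)$ by a vector of norm $\preceq e^{-q\tau}\alpha_b$. For large $q$, that vector has $|\cdot|_{b+1}$-norm at most $\alpha_b$.

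Lemma 2 now gives $|\iota_{b+1}|_{b+1}\lesssim\alpha_b$, with a constant independent of $C_1$. Taking $C_1$ to be this constant closes the induction. The argument is deterministic, and for $k=d$ it applies to any larger noise level.

**III) The new visit is informative.** Let $k<d$ and let $b$ be a dithered block. Step II gives (I1).

For (I3), choose a unit vector $e\perp V_{b+1}^k$ in the span of the first $k+1$ left singular vectors of $P_bR_{t_b+\nu}$. Given the past, $\langle e,P_bW_bz_b\rangle$ is an affine function of $\omega_b$. By (7), its gradient has norm $\gtrsim s_{k+1}(P_b)\alpha_b$.

One-dimensional marginals of $\omega_b$ have bounded density. So this function has modulus $\gtrsim s_{k+1}(P_b)\alpha_b$, except with probability $p/(dT)$. The error in (8) is negligible in comparison, and (I3) follows. At most $dL$ such events occur.

For (I2), decompose $\varrho_b=\varrho^\parallel+\varrho^\perp$ with respect to $V_b^k$. Applying $v_{i-1,b}=\Pi p_{i,b}-\theta_{i,b}v_{i,b}$ for $i=2,\dots,k$, we write
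$$\varrho^\parallel=\Pi\zeta+\eta'v_{k,b},\qquad\zeta\in\operatorname{range}Z_b,\quad\|\zeta\|\lesssim\alpha_b,\quad|\eta'|\le2\|\varrho_b\|.$$
For $k=0$, take $\zeta=0$ and $\eta'=0$. Put $\eta=\alpha_b+\eta'$ and $p_{k+1,b}=(z_b-Z_bc_b-\zeta)/\eta$. By (14),
$$\|p_{k+1,b}\|\lesssim1,\qquad\Pi p_{k+1,b}=v_{k,b}+\varrho^\perp/\eta .$$
The vector $\varrho^\perp$ is the component of $\xi_b$, and also of $\iota_b$, orthogonal to $V_b^k$. It is thus a nonnegative multiple of $v_{k+1,b}$, and (13) gives
$$\|\varrho^\perp\|\lesssim E_{k+1}\alpha_{b-1}=E_{k+1}\alpha_b/G_k.$$
This proves (I2). ∎

### E. Proof of Lemma 5

Take $\bar x_t=3rte_1$ and $\bar u_t=0$. The balls of radius $r$ about these points are separated, so the prescribed affine maps extend to one smooth $f$. Assumption 1 holds.

We have $(1+1/(8n^2))^n-1\le1/(4n)$. Over the active steps of a period, the state transition matrix and the reachability matrix of the first input are therefore both within $1/4$ of $I$. All $A_t^{\pm1}$ are bounded, so Assumption 3 holds with $\nu=2\tau_0$.

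The transition matrix of a period is
$$\tfrac12\operatorname{diag}(\bar E_i)(I+\Delta),\qquad\bar E_i=e^{\tau_0\lambda_i},\quad\|\Delta\|\le1/4.$$
Its norm is at most $\bar E_1$. Let $\lambda_i>\lambda_{i+1}$, and take $\tau_0$ so large that $\bar E_i\ge3\bar E_{i+1}$. Split $x=(x',x'')$ after coordinate $i$.

If $\|x'\|>\|x''\|$, then after one period the first part has norm above $\bar E_i\|x'\|/4$, and the second has norm below $3\bar E_{i+1}\|x'\|/4$. So this inequality persists.

A solution that ends with $x'=0$ after $l$ periods therefore has $\|x'\|\le\|x''\|$ at the start of each of them. Its norm grows by at most $\bar E_{i+1}^{\,l}$. These solutions form a space of dimension $n-i$, so the $(i+1)$-th singular value over $l$ periods is at most $\bar E_{i+1}^{\,l}$.

Repeated exponents follow by monotonicity, and incomplete periods are absorbed in $\kappa$. ∎

### F. Proof of Lemma 6

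**I) Gaussian observations.** Condition on the learner's randomness, on the earlier noise, and on all $\Gamma_t$ outside $[s,s')$. Inside this window, replace the $\Gamma_t$ by unconditioned Gaussian matrices. Let $\mathcal G$ be the event that they satisfy the norm bounds. Its probability is at least $2^{-nl}$, so it suffices to bound the probability of the event in the lemma, intersected with $\mathcal G$, by $2^{-(n+1)l}$.

Write $\Psi_t=[A_t\ B_t]$. On $\mathcal G$, we have $\|\Psi_t\|\le2$ at active steps.

At an active step $t$, each earlier experiment with $T_i>t$ is made to reveal $\Psi_t\phi$. Here $\phi$ is the Gram–Schmidt direction of its pair $(x_t,u_t)$ relative to the directions already used at $t$. If there is no such direction, or the experiment has ended, choose any new orthogonal unit vector. These observations determine all the learner's measurements. Given the past, each is Gaussian with a fixed scalar covariance.

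Call a nonnegative random variable $\chi$ *regular* if, given the preceding observations,
$$\mathbb E(1+3/\chi)^{1/2}\le C(n,m).$$
The modulus of any variable with conditional density bounded in terms of $n,m$ is regular.

Let $F_t$ be the orthonormal frame of the $k=k_t$ revealed directions. Let $Y_t$ consist of the first $k$ rows of $\Psi_tF_t$, and let $F_t^x$ consist of the state rows of $F_t$. Put $\Upsilon_t=F_t^xY_t^{-1}$.

Project each column of $Y_t$ on a unit vector orthogonal to the previous columns. This shows that $|\det Y_t|$ is at least a product of $k$ regular variables $\chi$. On $\mathcal G$, therefore,
$$1+\|\Upsilon_t\|\le1+\frac{2^{k-1}}{|\det Y_t|}\le\prod(1+3/\chi).\tag{15}$$
If $k_t=0$, put $k=1$ and $\Upsilon_t=0$, and omit the terms containing $F_t$ or $Y_t$ below.

**II) Backward ellipsoids.** Set $\Sigma_{s'}=\rho^2I$. At a passive step, put $\Sigma_t=A_t^{-1}\Sigma_{t+1}A_t^{-1}$. At an active step, let $\Xi$ be the leading $k\times k$ block of $\Sigma_{t+1}$, let $\varpi^2$ be its smallest eigenvalue, and put
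$$\Sigma_t=\Upsilon_t\Xi\Upsilon_t^\top+\varpi^2I.$$
These matrices are determined before experiment $j$.

Let $\mathsf m_t$ be the $2k$-th root of the leading $k\times k$ minor of $\Sigma_t$, where $k=\max(k_t,1)$. Going backward through the passive steps of a period multiplies this root by $2e^{-\tau_0g_{k_t}}$.

At an active step, the $k$ largest eigenvalues of $\Sigma_t$ are at most $1+\|\Upsilon_t\|^2$ times those of $\Xi$. Hence, for every $k'\ge k$, the $2k'$-th root of the leading $k'\times k'$ minor of $\Sigma_t$ is at most $(1+\|\Upsilon_t\|)(\det\Xi)^{1/2k}$.

Each period begins with an active step, and $k_t$ is constant on periods and nonincreasing in $t$. Consequently,
$$\mathsf m_s\le2^l\rho\,\exp\Big(-\sum_tg_{k_t}\Big)\prod_{t\text{ active}}(1+\|\Upsilon_t\|).\tag{16}$$

**III) The new experiment.** Let $\mathcal V_t=\|\Sigma_t^{-1/2}x_t\|$. Passive steps leave it unchanged. At an active step, write
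$$(x_t,u_t)=F_tc+a\phi,$$
with $a\ge0$ and $\phi$ a unit vector orthogonal to $F_t$.

The vector $x_t$ is within $a$ of $\Upsilon_tY_tc$. On $\mathcal G$, the first $k$ coordinates $x^+$ of $x_{t+1}$ are within $2a$ of $Y_tc$. Since $\|\Xi^{-1/2}x^+\|\le\mathcal V_{t+1}$,
$$\mathcal V_t\le\|\Xi^{-1/2}Y_tc\|+a/\varpi\le\mathcal V_{t+1}+3a/\varpi.$$

Let $e$ be a unit eigenvector of $\Xi$ for $\varpi^2$, and let $\chi_t=|\langle e,x^+\rangle|/a$. Put $\chi_t=1$ if $a=0$ or the experiment has ended. This variable is regular, because $\Psi_t\phi$ has not been observed. Also $\mathcal V_{t+1}\ge\chi_ta/\varpi$, so
$$\mathcal V_t\le(1+3/\chi_t)\mathcal V_{t+1}.\tag{17}$$

Finally, project $x_s$ on an eigenvector for the smallest eigenvalue of $\Sigma_s$, which is at most $\mathsf m_s^2$. The added noise gives $\mathcal V_s\ge\sigma\chi/\mathsf m_s$ with $\chi$ regular.

**IV) Conclusion.** Let $\mathcal P$ be the product of $1+3/\chi$ over all the regular variables above. There are at most $(n^2+n+1)l$ of them, so successive conditioning gives $\mathbb E\mathcal P^{1/2}\le C^l$.

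On $\mathcal G$ and the event in the lemma, $\mathcal V_{s'}\le1$. Then (15)–(17) yield
$$\sigma\le2^l\rho\,\mathcal P\exp\Big(-\sum_tg_{k_t}\Big).$$
By (10), $\mathcal P\ge(e^{C_0}/2)^l$. For large $C_0$, Markov's inequality bounds the probability of this by $2^{-(n+1)l}$. ∎

### G. Proof of Corollary 1

Put $\varsigma=\sqrt{\sigma r}$. The dither acts as additional noise of size at most $\beta\varsigma$, so Theorem 2 i) gives $\|x_t\|+\|u_t\|\le K^C\varsigma$. No experiment is aborted, and the regression residuals are at most $K^C\sigma$.

Fix $t\ge\nu$ and one of the $n+m$ experiments. Let $\psi$ be a unit vector orthogonal to the regressors $(y_t,u_t)$ of the preceding ones. Given the history up to $x_{t-\nu}$, the quantity $\langle\psi,(y_t,u_t)\rangle$ is an affine function of $(u_{t-\nu},\dots,u_t)$, up to an error $K^C\sigma$. The gradient of this function has norm at least $1/\kappa$.

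Each input has conditional density at most $C\varsigma^{-m}$, so their joint density is at most $(C\varsigma^{-m})^{\nu+1}$. For large $C'$, the part of a slab of width $K^{-C'}\varsigma$ inside the ball of radius $K^C\varsigma$ thus has probability at most $p/((n+m)T)$.

By a union bound and the volume identity, every regressor matrix has smallest singular value at least $K^{-C''}\varsigma$, provided $\Lambda/\log K$ is large enough. Dividing the residual bound by this value proves the estimate. ∎
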